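# Safe Circumnavigation of a Connected Hostile Target of Arbitrary Shape Using Dithered Range-Only Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hostile target need not be a point, and a range sensor then reports only the distance to the nearest point of an unknown set. This paper studies safe circumnavigation of such a set by a unicycle with constant speed $V$ and minimum turning radius $R$, assuming exact kinematics and range readings. The target is any stationary compact set whose neighborhood of radius $r_d$, the standoff distance, is connected. We use a saturated proportional law with a random square-wave dither. It needs no range rate, bearing or stored measurement. If $r_d$ exceeds the safety distance by more than $2R$, then from every point of the outer standoff curve and every heading, the robot is always safe and almost surely circles the target forever. Its range stays in a band and need not converge. The mean lap time is exactly the area of an explicit set divided by $RV$. With probability arbitrarily close to one, the lap count also has a linear lower bound that is uniform over targets of bounded diameter. Conversely, no controller can guarantee safety from all these poses with a margin below $2R$. No deterministic controller that stays within a fixed range, and whose paths depend continuously on the target, achieves the uniform bound.

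## I. Introduction

Robots that patrol a spill, a minefield or a defended site must go around it without coming too close, often with no positioning signal. Bhati, Vaishnavi and Jain [1] treated this task for a constant-speed unicycle and a point target. Building on Cao [2], they combined an auxiliary circle with a barrier Lyapunov function, and they named two limitations: the need for the range rate and a restricted initial bearing. Their setting raises a third question. They stress that a hostile target carries no cooperating sensor, so the range must come from a device such as a LiDAR. The distance relevant to safety is then the distance to a body of unknown shape.

For point targets, the range rate has been replaced by filters and dynamic feedback [2], [3], recently with safety guarantees [4], [5]. For extended bodies, the sliding-mode laws of [6], [7] use range-rate information and impose regularity and curvature conditions on the boundary. Without such conditions, the standoff curve may have corners and necks that the robot cannot track, and cavities that can trap it [8]. A simple alternative is to turn one way inside a region and the other way outside it [9], [10]. We know of no earlier proof that a memoryless range-only law makes progress around arbitrary shapes.

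Our analysis draws on the physics of magnetic edge currents. A unicycle whose turn rate depends only on position moves like a charge in a magnetic field, and a reversal of the field produces snake orbits [11]. Turning-center coordinates are standard in that subject [12]. Quantized interface currents [13], drift velocities along straight edges [14] and edge transport of chiral active particles [15] have also been studied. The results proved here concern individual trajectories, with a fixed turning radius and no regularity of the boundary.

*Main Features and Contributions:* The auxiliary circle of [1], [2] becomes an *auxiliary band*, outside which the robot turns at full rate. The results concern stationary compact targets with connected $r_d$-neighborhood, and starts on the outer standoff curve with any heading.

1. If the margin between the standoff and safety distances exceeds $2R$, one law is safe and almost surely circumnavigates every such target. We find its mean lap time exactly (Theorem 1). The main device is a folding of the pose space that gives both the ergodic components and their circulation.
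2. With high probability, the law makes linear progress uniformly over all such targets of bounded diameter (Theorem 2).
3. The margin $2R$ cannot be lowered, even with a complete map (Theorem 3).
4. Within a bounded range, uniform progress is impossible for deterministic controllers whose paths depend continuously on the target (Theorem 4).

Unlike [1], we do not obtain convergence of the range. Theorem 3 shows that the width of our range band is essentially the least possible for memoryless range-only laws.

*Preliminaries:* Let $e(\psi)=[\cos\psi,\sin\psi]^\top$ and $n(\psi)=[-\sin\psi,\cos\psi]^\top$. The circle and open disc of radius $R$ about $c$ are $S(c)$ and $B(c)$. The area of $E\subset\mathbb R^2$ is $|E|$, and $m$ is the volume $dp\,d\psi$ on $X=\mathbb R^2\times\mathbb S^1$. The function $\operatorname{sat}$ clips its argument to $[-1,1]$. Besides Birkhoff's ergodic theorem, we use two classical results.

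**Lemma 1.**

(a) (Kakutani [16].) *Let $\Phi_{\omega_1},\Phi_{\omega_2},\dots$ be i.i.d. random invertible measure-preserving maps of a finite measure space. Suppose that every measurable set that is invariant, up to null sets, under almost every $\Phi_{\omega_1}$ is null or conull. Then the skew product $(x,\omega_1,\omega_2,\dots)\mapsto(\Phi_{\omega_1}x,\omega_2,\dots)$ is ergodic for the product measure.*

(b) (Maximal ergodic theorem [17].) *Let $\Theta$ preserve a finite measure and let $\varphi$ be integrable. If $\mathcal B$ is the set where $\sum_{i=0}^{k-1}\varphi\circ\Theta^i>0$ for some $k\ge1$, then $\int_{\mathcal B}\varphi\ge0$.*

## II. System Description and Problem Formulation

### A. System Description

The pose $x=(p,\psi)\in X$ obeys

$$\dot p=Ve(\psi),\qquad \dot\psi=\Omega,\qquad |\Omega|\le\bar\Omega\triangleq V/R. \tag{1}$$

The target is a nonempty compact set $H\subset\mathbb R^2$. With $d(p)=\operatorname{dist}(p,H)$, the only measurement is $r(t)=d(p(t))$. The net number of clockwise laps about a point $h\in H$ is

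$$N(t)=\int_0^t\nu(x(s))\,ds,\qquad \nu(x)=\frac{V}{2\pi}\,\frac{(p-h)\cdot n(\psi)}{\|p-h\|^2}. \tag{2}$$

### B. Problem Formulation

A safety distance $r_s>0$ and a standoff distance $r_d>r_s$ are given.

**Assumption 1.** The set $K=\{d\le r_d\}$ is connected.

This covers every connected $H$, however rough, and also clusters whose $r_d$-neighborhoods link up.

Let $O$ be the unbounded component of $\mathbb R^2\setminus K$. We call $\Gamma=\partial O$ the *outer standoff curve*, although it need not be a simple curve. On it, $d=r_d$. It is connected, because it bounds a complementary component of a plane continuum [18]. If $h_+$ and $h_-$ are rightmost and leftmost points of $H$, then

$$h_\pm\pm r_d\,e(0)\in\Gamma,\qquad\text{so}\qquad \operatorname{diam}\Gamma\ge2r_d. \tag{3}$$

Indeed, $d>r_d$ on the horizontal rays beyond these two points.

**Assumption 2.** $r_d-r_s>2R$.

**Problem 1.** Find one control law, independent of $H$ and using no measurement other than the current range, with the following property. For every target satisfying Assumption 1, every $p(0)\in\Gamma$ and every heading, the range stays bounded, $r(t)\ge r_s$ for all $t$, and $N(t)\to\infty$. For a randomized law, the last requirement is to hold almost surely.

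**Remark 1.** A robot starting anywhere in $O$ can first reach $\Gamma$ in open loop. It flies left-hand semicircles of radii $R,2R,3R,\dots$ until $r=r_d$. This spiral passes within $2R<r_d$ of every point of the plane, so it meets $K$, and it first does so on $\Gamma$.

## III. Solution Approach and Control Design

Assumptions 1 and 2 hold throughout Sections III–V.

### A. Solution Approach

Fix $0<\delta\le r_d-r_s-2R$, put $r_\pm=r_d\pm\delta$, and define the auxiliary band

$$U=\{p: r_-<d(p)<r_+\}.$$

The robot will turn left at full rate when $r\le r_-$ and right at full rate when $r\ge r_+$. Let $\sigma(p)=1$ if $d(p)\le r_d$, and $\sigma(p)=-1$ otherwise. Define

$$c(x)=p+\sigma(p)R\,n(\psi). \tag{4}$$

When $p\notin U$, this is the center of the circle being flown. The centers of circles that meet the band form the bounded open set

$$\mathcal C=\{c:S(c)\cap U\ne\emptyset\}=U+S(0).$$

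Denote its components by $\mathcal C_0,\mathcal C_1,\dots$, where $\mathcal C_0$ contains the connected set $\Gamma+S(0)$. Put $M_i=\{x:c(x)\in\mathcal C_i\}$. Since $d$ is 1-Lipschitz,

$$|d-r_d|<R+\delta\ \text{ on }\mathcal C,\qquad d(p)>r_s\ \text{ on each }M_i. \tag{5}$$

Define the *fold* $F:X\to X$ to fix $(p,\psi)$ where $\sigma(p)=1$ and to send it to $(p,\psi+\pi)$ elsewhere. Both $F$ and $(p,\psi)\mapsto(p+Rn(\psi),\psi)$ are volume-preserving bijections. The first coordinate of their composition is $c(x)$, so

$$m(M_i)=2\pi|\mathcal C_i|. \tag{6}$$

We will show that the robot equidistributes in $M_0$, and that the integral of $\nu$ over $M_0$ is the same for every target.

### B. Control Design

Let $\tau=\delta/(8V)$, and let $\tau_1,\tau_2,\dots$ be independent and uniform on $(0,\tau)$. The dither $\xi(t)$ equals $+1$ for time $\tau_1$, then $-1$ for time $\tau_2$, and continues to alternate in this way. The control is

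$$\boxed{\ \Omega=f(r,\xi)\triangleq\bar\Omega\,\operatorname{sat}\!\Big(\frac{4(r_d-r)}{\delta}+3\xi\Big)\ } \tag{7}$$

It has three properties:

- **(P1)** $f(r,\pm1)=\bar\Omega$ for $r\le r_-$, and $f(r,\pm1)=-\bar\Omega$ for $r\ge r_+$.
- **(P2)** $f(r,1)>f(r,-1)$ for $r_-<r<r_+$.
- **(P3)** $f(r,\xi)=\bar\Omega\xi$ for $|r-r_d|\le\delta/2$.

Write $f_\pm(p)=f(d(p),\pm1)$. The two closed-loop vector fields $(Ve(\psi),f_\pm(p))$ are bounded, Lipschitz and divergence-free. Solutions are therefore unique and complete, and the flows $\Phi^\pm_t$ preserve $m$.

**Theorem 1.** *Consider (1) under (7) and Assumptions 1 and 2, with any $p(0)\in\Gamma$ and any heading.*

(a) *For every realization of the dither and all $t\ge0$,*

$$r_s\le r_d-2R-\delta\le r(t)\le r_d+2R+\delta.$$

(b) *For every $h\in H$, almost surely,*

$$\lim_{t\to\infty}\frac{N(t)}t=\frac1T,\qquad T=\frac{|\mathcal C_0|}{RV}. \tag{8}$$

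(c) *Let $U_0$ be the component of $U$ containing $\Gamma$. For every Borel set $E\subset U_0$, the long-run fraction of time spent in $E$ is almost surely $|E|/|\mathcal C_0|$.*

(d) *Let $\bar L$ be the average length of the level sets $\{d=s\}$ over $|s-r_d|<R+\delta$. Then*

$$T\le2\Big(1+\frac\delta R\Big)\frac{\bar L}V.$$

*For convex $H$, equality holds and $\bar L$ is the length of $\Gamma$.*

Thus (7) solves Problem 1. By (c), the robot almost surely keeps returning to every neighborhood of every point of $\Gamma$, including points deep inside cavities. By (d), for small $\delta$ its effective speed along the level sets is at least about $V/2$.

## IV. Ergodicity and Circulation Analysis

The proof of Theorem 1 rests on four lemmas.

### A. Invariant Sets

**Lemma 2.** *For every dither signal, each $M_i$ is invariant in both time directions. If $c(x(0))\notin\mathcal C$, the robot stays on $S(c(x(0)))$ and $c(x(t))$ is constant.*

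*Proof.* Suppose that $c(x(t_0))\notin\mathcal C$ at some time $t_0$. The circle about this center passes through $p(t_0)$ and misses $U$. Being connected, it lies entirely in $\{d\le r_-\}$ or entirely in $\{d\ge r_+\}$. By (P1), motion around it solves the closed loop for every dither. By uniqueness, this is the trajectory for all time.

Otherwise $c(x(t))\in\mathcal C$ for all $t$, and it suffices to show that the component containing it is locally constant in $t$. If $p(t_0)\notin U$, then $\sigma$ is constant near $p(t_0)$. So $c(x(t))$ is continuous near $t_0$, and the claim follows. If $p(t_0)\in U$, choose a disc $\Delta\subset U$ about $p(t_0)$. For $t$ near $t_0$, the point $c(x(t))$ lies in the connected subset $\Delta+S(0)$ of $\mathcal C$. ∎

The next lemma rules out traps inside $M_i$.

**Lemma 3.** *Let a measurable set $A\subset M_i$ be invariant, up to null sets, under $\Phi_t^+$ and $\Phi_t^-$ for all $t\in[0,\tau]$. Then $m(A)=0$ or $m(A)=m(M_i)$.*

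*Proof.* Let $\chi=\mathbf 1_A$. For a test function $\varphi$, the integral $\int\chi\,(\varphi\circ\Phi^\pm_t)\,dm$ does not depend on $t$. Differentiating at $t=0$ gives

$$Ve\cdot\nabla_p\chi+\partial_\psi(f_\pm\chi)=0 \tag{9}$$

in the sense of distributions on $X$.

*Step 1: Inside the band.* Subtracting the two equations shows that $(f_+-f_-)\chi$ is independent of $\psi$. By (P2), $\chi=a(p)$ almost everywhere on $U\times\mathbb S^1$. There (9) reads $e(\psi)\cdot\nabla a=0$. Testing against $\cos\psi$ and $\sin\psi$ gives $\nabla a=0$, so $a$ is locally constant on $U$.

*Step 2: Folding.* Put $Y_\pm=Ve\cdot\nabla_p\pm\bar\Omega\,\partial_\psi$. On $\{d<r_+\}\times\mathbb S^1$, the function $(\bar\Omega-f_+)\chi$ depends on $p$ alone: it vanishes off $U$ by (P1), and Step 1 applies on $U$. Hence (9) gives $Y_+\chi=0$ on this set. In the same way, $Y_-\chi=0$ on $\{d>r_-\}\times\mathbb S^1$.

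Let $\tilde\chi=\chi\circ F$. By Step 1, it equals $\chi(p,\psi)$ on the first set and $\chi(p,\psi+\pi)$ on the second. Since $e(\psi+\pi)=-e(\psi)$,

$$Y_+[\chi(p,\psi+\pi)]=-(Y_-\chi)(p,\psi+\pi).$$

The two open sets cover $X$, so $Y_+\tilde\chi=0$ everywhere. In the coordinates $(p+Rn(\psi),\psi)$, the operator $Y_+$ is $\bar\Omega\,\partial_\psi$. Therefore $\tilde\chi=g(p+Rn(\psi))$ almost everywhere for some measurable $g$. Equivalently, $\chi=g\circ c$.

*Step 3: Connectedness.* For a disc $\Delta\subset U$, Step 1 makes $\tilde\chi$ constant almost everywhere on $\Delta\times\mathbb S^1$. For each $c\in\Delta+S(0)$, the angles with $c-Rn(\psi)\in\Delta$ form a nonempty open set. By Fubini's theorem, $g$ is constant almost everywhere on $\Delta+S(0)$. These open sets cover $\mathcal C$, so $g$ is constant almost everywhere on the connected set $\mathcal C_i$. ∎

### B. Circulation

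**Lemma 4.** *For every $h\in H$,*

$$\int_{M_0}\nu\,dm=2\pi RV,\qquad \int_{M_i}\nu\,dm=0\quad(i\ne0).$$

*Proof.* Fix $i$. Let $g=\mathbf 1_{\mathcal C_i}$ and $G(p)=|\mathcal C_i\cap B(p)|$. Then $G$ is the convolution of $g$ with the indicator of a disc. It is Lipschitz and compactly supported, and almost everywhere

$$\nabla G(p)=R\int_0^{2\pi}g(p+Rn(\psi))\,n(\psi)\,d\psi. \tag{10}$$

Substituting $\psi+\pi$ for $\psi$ where $\sigma=-1$, we obtain from (2) and (4)

$$\int_{M_i}\nu\,dm=\frac V{2\pi R}\int_{\mathbb R^2}\sigma\nabla G\cdot\frac{p-h}{\|p-h\|^2}\,dp. \tag{11}$$

If $p\in U$, the circle $S(p)$ lies in one component of $\mathcal C$. Then $g$ is constant on it, and (10) gives $\nabla G=0$ on $U$. Consequently, $\sigma\nabla G$ equals $\nabla G$ on $\{d<r_+\}$ and $-\nabla G$ on $\{d>r_-\}$. These open sets cover the plane. The bounded field $\sigma\nabla G$ thus has zero distributional curl, and it equals $\nabla\Psi$ for a Lipschitz function $\Psi$.

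Far from the target, $\Psi$ is a constant $\Psi_\infty$. In polar coordinates about $h$, (11) becomes

$$\int_{M_i}\nu\,dm=\frac VR\big(\Psi_\infty-\Psi(h)\big). \tag{12}$$

The function $\Psi-G$ is locally constant on $\{d<r_+\}$, hence constant on the connected set $K\supset H\cup\Gamma$. Likewise, $\Psi+G$ is constant on the connected set $O\cup\Gamma$. By (5), $d>R$ on $\mathcal C$, so $G(h)=0$. For any $q\in\Gamma$, it follows that

$$\Psi(q)-\Psi(h)=G(q),\qquad \Psi_\infty-\Psi(q)=G(q).$$

Hence (12) equals $2VG(q)/R$.

Finally, let $c\in B(q)$. The connected set $\Gamma$ has a point inside $S(c)$. By (3) and $r_d>2R$, it also has a point outside. So it meets $S(c)$, and $c\in\Gamma+S(0)\subset\mathcal C_0$. Thus $B(q)\subset\mathcal C_0$, which gives $G(q)=\pi R^2$ for $i=0$ and $G(q)=0$ otherwise. ∎

### C. Individual Trajectories

Ergodic theorems leave out a null set of initial poses. The next lemma removes this exception.

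**Lemma 5.** *If $r(0)=r_d$, the pose $x_*$ at time $\tau_1+\dots+\tau_4$ has a density with respect to $m$. Its law depends on $x(0)$ but not on $H$.*

*Proof.* The robot travels less than $4V\tau=\delta/2$ during these four intervals. By (P3), it flies a left, a right, a left and a right arc, whatever $H$ is. The headings at the first three switches are

$$\psi_1=\psi(0)+\bar\Omega\tau_1,\qquad\psi_2=\psi_1-\bar\Omega\tau_2,\qquad\psi_3=\psi_2+\bar\Omega\tau_3,$$

and they have a joint density. At the third switch,

$$p+Rn(\psi_3)=p(0)+Rn(\psi(0))-2Rn(\psi_1)+2Rn(\psi_2).$$

The map from $(\psi_1,\psi_2,\psi_3)$ to $(p+Rn(\psi_3),\psi_3)$ has Jacobian of modulus $4R^2|\sin(\psi_1-\psi_2)|$, which is nonzero almost everywhere. The pose at the third switch therefore has a density. The fourth arc applies an independent volume-preserving map, so $x_*$ has a density too. ∎

*Proof of Theorem 1.* (a) Suppose $r(t)<r_-$, and let $t_0<t$ be the last time at which $r=r_-$. By (P1), the robot stays on one circle of radius $R$ during $[t_0,t]$. Hence $\|p(t)-p(t_0)\|\le2R$ and $r(t)\ge r_--2R$. The upper bound is proved in the same way.

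(b), (c) Group the holding times into consecutive pairs, called *cycles*. Let $(\Sigma,\mathbb P)$ be the space of holding-time sequences. The cycle maps $\Phi^-_{\tau_{2k}}\circ\Phi^+_{\tau_{2k-1}}$ are i.i.d. and preserve volume on each $M_i$.

Suppose $A\subset M_i$ is invariant, up to null sets, under almost every cycle map. The map $(s,t)\mapsto\mathbf 1_A\circ\Phi^-_t\circ\Phi^+_s$ is continuous into $L^1$, so invariance holds for all $(s,t)\in[0,\tau]^2$. Setting $s=0$ or $t=0$ gives the hypothesis of Lemma 3. By Lemma 1(a), the skew product on $M_i\times\Sigma$ is ergodic.

Let $\varphi$ be bounded and measurable on $M_i$. By volume preservation, its time integral over one cycle has mean $\tau\int_{M_i}\varphi\,dm/m(M_i)$. The mean duration of a cycle is $\tau$. Birkhoff's theorem, applied to both quantities, gives

$$\frac1t\int_0^t\varphi(x(s))\,ds\longrightarrow\frac1{m(M_i)}\int_{M_i}\varphi\,dm \tag{13}$$

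for almost every point of $M_i\times\Sigma$.

If $p(0)\in\Gamma$, then $x(0)\in M_0$, and $x_*\in M_0$ by Lemma 2. By Lemma 5, $x_*$ has a density, and it is independent of the later holding times. So (13) holds almost surely with $i=0$.

Take $\varphi=\nu$, which is bounded by (5). Lemma 4 and (6) give the limit $2\pi RV/(2\pi|\mathcal C_0|)$, proving (b). For (c), the set $U_0+S(0)$ is connected, so $E\times\mathbb S^1\subset M_0$. Take $\varphi=\mathbf 1_{E\times\mathbb S^1}$.

(d) By (5), $\mathcal C_0\subset\{|d-r_d|<R+\delta\}$. Since $\|\nabla d\|=1$ almost everywhere off $H$, the coarea formula gives this set the area $2(R+\delta)\bar L$.

For convex $H$, the band $U$ is connected and has diameter greater than $2R$. Hence $\mathcal C_0=\{c:\operatorname{dist}(c,U)<R\}$. Moving along the outward normal rays of $H$ shows that this set is $\{|d-r_d|<R+\delta\}$. By Steiner's formula, the length of $\{d=s\}$ is affine in $s$, so $\bar L$ is the length of $\Gamma$. ∎

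**Remark 2.** Lemma 4 does not involve the dither. The dither makes almost every trajectory realize the average. If $\xi$ is frozen and $H$ is a point, some radius in the band satisfies $f(r,\xi)=V/r$. The robot can then circle forever in the wrong direction.

**Remark 3.** Parts (b) and (c) also apply to a sensor that reads a scalar field, such as a suitably scaled negative concentration. Let $d$ be any 1-Lipschitz function such that $\{d\le r_+\}$ is bounded, $K$ is connected, and $\{d\le r_-\}$ contains a disc of radius greater than $2R$ about $h$. Then $\operatorname{diam}\Gamma>2R$, $G(h)=0$, and $\nu$ is bounded on each $M_i$. These were the only uses of (3) and (5) in the proof of (b) and (c). We thus obtain a progress guarantee for a dithered, continuous version of the rule in [9], [10], with no condition on critical points or isoline curvature.

## V. Progress Uniform over Target Shapes

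Theorem 1(b) is asymptotic. A nearly closed cavity can hold the robot for a long time, so finite-time progress could conceivably degenerate as the shape varies. The next theorem shows that it does not.

**Theorem 2.** *Fix the parameters of (1) and (7) under Assumption 2. For every $D>0$ and $\eta\in(0,1)$, there are $b,C>0$ such that*

$$\mathbb P\big(N(t)\ge bt-C\ \text{ for all }t\ge0\big)\ge1-\eta \tag{14}$$

*for every target of diameter at most $D$ satisfying Assumption 1, every $h\in H$, every $p(0)\in\Gamma$ and every heading.*

*Proof.* Suppose not. Then for each $j$, (14) fails with $b=1/j$ and $C=j$ for some target $H^j$ and some $h^j\in H^j$. After rigid motions, all these cases have the same initial pose $x_0=(p_0,\psi_0)$. A superscript $j$ marks objects belonging to $H^j$.

*Step 1: A limiting target.* The sets $H^j$ lie in a fixed disc. Along a subsequence, $H^j\to H$ in the Hausdorff metric and $h^j\to h\in H$. Then $d^j\to d$ uniformly. The set $K$ is a Hausdorff limit of connected compact sets, so $H$ satisfies Assumption 1.

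We may also assume that rightmost points of $H^j$ converge, necessarily to a rightmost point of $H$. By (3), $\Gamma^j$ then meets the open set $U_0$ for large $j$. For large $j$ it also lies in $U$, and it is connected, so $\Gamma^j\subset U_0$. Thus $p_0\in U_0$ and $d(p_0)=r_d$. By Lemmas 2 and 5, $x_*$ has an absolutely continuous law $\mu$, independent of $j$ and concentrated on $M_0\cap M_0^j$.

*Step 2: A common domain.* Let

$$Q=\{x:|d(c(x))-r_d|<R+\delta+r_s/2\}.$$

This set has finite volume, and $d(p)>r_s/2$ on it. By (5) and Lemma 2, it is invariant for the limiting target.

Moreover, $M_0^j\subset Q$ for large $j$. To see this, let $x\in M_0^j$. If $p\in U$, then $c(x)\in\mathcal C$, so $x\in Q$. If $p\notin U$ and $\|d^j-d\|_\infty<\min(\delta,r_s/2)$, then $c^j(x)=c(x)$, and (5) for $H^j$ gives $x\in Q$.

Let $A_k$ be the net number of laps in the first $k$ cycles, regarded as a function on $Q\times\Sigma$. Define $A_k^j$ on $M_0^j\times\Sigma$ in the same way. In both cases, the lap count varies by at most $\bar a=2\tau V/(\pi r_s)$ during a cycle. With $\beta=\tau/T$,

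$$A_k/k\to\beta\,\mathbf 1_{M_0}\quad\text{almost everywhere on }Q\times\Sigma. \tag{15}$$

On each $M_i$, this follows from (13) and Lemma 4. On the rest of $Q$, the robot flies a fixed circle whose center is farther than $R$ from $h$, so $A_k$ is bounded.

*Step 3: Transfer to $H^j$.* By absolute continuity, choose $\varepsilon>0$ so that every set of $(m\times\mathbb P)$-measure at most $\varepsilon(2+m(Q))/\beta$ has $(\mu\times\mathbb P)$-measure at most $\eta$. By (15) and bounded convergence, there is an integer $\ell$ with

$$\int_{Q\times\Sigma}\big|A_\ell/\ell-\beta\mathbf 1_{M_0}\big|<\varepsilon.$$

By Grönwall's inequality on $[0,2\tau\ell]$, the supremum of $|A^j_\ell-A_\ell|$ over $M_0^j\times\Sigma$ tends to zero. For large $j$, the function $z=|A^j_\ell/\ell-\beta\mathbf 1_{M_0}|$ therefore has integral less than $2\varepsilon$ over $M_0^j\times\Sigma$.

*Step 4: All times at once.* Let $\Theta$ be the skew product for $H^j$ on $M_0^j\times\Sigma$. Apply Lemma 1(b) to $\varphi=z+\varepsilon-\beta\mathbf 1_{M_0}$. It gives

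$$\beta\,(m\times\mathbb P)\big(\mathcal B\cap(M_0\times\Sigma)\big)\le\int_{\mathcal B}(z+\varepsilon)\le\varepsilon(2+m(Q)).$$

Since $\mu$ is concentrated on $M_0\cap M_0^j$, we get $(\mu\times\mathbb P)(\mathcal B)\le\eta$. Outside $\mathcal B$, for every $k\ge1$,

$$\sum_{i=0}^{k-1}\frac{A_\ell^j}{\ell}\circ\Theta^i\ \ge\ \sum_{i=0}^{k-1}(\beta\mathbf 1_{M_0}-z)\circ\Theta^i\ \ge\ \varepsilon k.$$

The left side equals $\ell^{-1}\sum_{s=0}^{\ell-1}(A^j_{k+s}-A^j_s)$, which differs from $A^j_k$ by at most $\ell\bar a$. Hence $A^j_k\ge\varepsilon k-\ell\bar a$ for all $k$.

A cycle lasts at most $2\tau$. Allowing for the two cycles before $x_*$ and one incomplete cycle, we find that with probability at least $1-\eta$,

$$N(t)\ge\frac{\varepsilon t}{2\tau}-3\varepsilon-(\ell+3)\bar a\quad\text{for all }t\ge0.$$

These constants do not depend on $j$, which contradicts the choice of $H^j$ for large $j$. ∎

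## VI. Limits on Other Controllers

### A. The Margin and the Range Band

**Theorem 3.**

(a) *If $r_d-r_s<2R$, there are a connected target and a pose with $p(0)\in\Gamma$ from which every measurable control with $|\Omega|\le\bar\Omega$ leads to $r(t)<r_s$.*

(b) *Let $H$ be a point, let $0<a<2R$, and let $\Omega=u(r)$ be any Lipschitz law with $|u|\le\bar\Omega$. From some heading at range $r_d$, the range reaches $r_d+a$. For a law $u(r,\xi)$ of this kind driven by the dither of Section III, the same holds with positive probability.*

*Proof.* Let $\rho=\|p\|$ and $\zeta=\det[p,\,e(\psi)]$. From (1),

$$\dot\zeta=(\Omega/V)\,\rho\dot\rho,\qquad \dot\rho^2=V^2(1-\zeta^2/\rho^2). \tag{16}$$

(a) Take the semicircle $H=\{r_d\,e(\alpha):|\alpha|\le\pi/2\}$, with $p(0)=0$ and $\psi(0)=0$. The negative horizontal axis lies in $O$, so $p(0)\in\Gamma$.

Initially $\rho$ increases. While it does, (16) gives $|\zeta|\le\rho^2/(2R)$, and therefore $\dot\rho\ge V\sqrt{1-\rho^2/(4R^2)}$. So $\rho$ increases through every value below $2R$. During this time, the polar angle $\gamma$ of $p$ satisfies

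$$\Big|\frac{d\gamma}{d\rho}\Big|=\frac{|\zeta|}{\rho\sqrt{\rho^2-\zeta^2}}\le\frac1{\sqrt{4R^2-\rho^2}}.$$

Hence $|\gamma|\le\sin^{-1}(\rho/(2R))<\pi/2$. At any time with $r_d-r_s<\rho<\min(2R,r_d)$, the range is $r_d-\rho<r_s$.

(b) Put the target at the origin. By (16), $\zeta=\zeta(0)+I(\rho)$, where $I(\rho)=V^{-1}\int_{r_d}^\rho s\,u(s)\,ds$. For $\rho,\rho'\in[r_d,r_d+a]$,

$$|I(\rho)-I(\rho')|\le\frac{|\rho^2-\rho'^2|}{2R}<\rho+\rho'.$$

Thus $\max(-\rho-I(\rho))<\min(\rho-I(\rho))$ on this interval. Choose an outward heading with $\zeta(0)$ strictly between these two numbers. Then $|\zeta|<\rho$ on the whole interval, so $\dot\rho$ is bounded away from zero until $\rho=r_d+a$.

For a dithered law, apply this argument to $u(\cdot,1)$ with some $a'\in(a,2R)$. With positive probability, the dither equals $-1$ for an arbitrarily small total time on the relevant finite horizon. Continuous dependence on the input completes the proof. ∎

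Since $\delta$ may be arbitrarily small, the lower bound in Theorem 1(a) is asymptotically optimal among all controllers. The upper bound is asymptotically optimal among the memoryless laws in part (b).

### B. The Need for Randomization

Let $r_b>r_d$ be the largest allowed range, and put $\varrho=2r_b$. Consider a ring with a gap of variable size,

$$H_\lambda=\{\varrho\,e(\alpha):\lambda\le|\alpha|\le\pi\},\qquad 0\le\lambda\le\pi/2.$$

Take $h=(-\varrho,0)$, $p(0)=(-\varrho-r_d,0)$ and a fixed initial heading. By (3), $p(0)\in\Gamma$ for every $\lambda$. The following obstruction is an instance of Lamport's "Buridan's principle" [19], which says that a continuous system cannot make a discrete decision in bounded time.

**Theorem 4.** *Suppose a controller keeps $0<r\le r_b$ for every target $H_\lambda$. Fix $t>0$, and suppose that its position paths on $[0,t]$, taken over all $\lambda$, form a connected set in the uniform norm. Then one of these paths has $|N(t)|\le1/2$.*

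*Proof.* Every path avoids $h$, where $d=0$, and the origin, where $d=\varrho>r_b$. These two points divide the horizontal axis into

$$J_1=(-\infty,-\varrho),\qquad J_2=(-\varrho,0),\qquad J_3=(0,\infty).$$

For $\lambda=0$, the robot stays outside the closed ring and never meets $J_2$. For $\lambda=\pi/2$, it never meets $J_3$, because $d\ge\varrho$ there.

The universal cover of $\mathbb R^2\setminus\{h,0\}$ is tiled by copies of the upper and lower half-planes. They are glued along lifts of $J_1,J_2,J_3$ in the pattern of a tree. Fix a lift of $p(0)\in J_1$, and let $Z$ be the union of the two closed tiles containing it. The complement of $Z$ has four components. Two lie beyond lifts of $J_2$, and two lie beyond lifts of $J_3$.

Path lifting is continuous, so the lifted endpoints form a connected set. If this set missed $Z$, it would lie in one of the four components. Then either every path would meet $J_2$ or every path would meet $J_3$, and both are false.

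Some lifted path therefore ends in $Z$. That path is homotopic, with fixed endpoints, to a path in a closed half-plane with $h$ on its boundary. Its net angle about $h$ is at most $\pi$ in modulus. ∎

The connectedness hypothesis holds whenever the path depends continuously on $\lambda$, whatever memory or map the controller uses. It also holds for sliding-mode closed loops modeled by a differential inclusion that is upper semicontinuous in the state and $\lambda$, with nonempty compact convex values and linear growth. Their solution sets are connected and vary upper semicontinuously [20, Ch. 2].

No such controller can keep $0<r\le r_b$ and guarantee $N(t)\ge bt-C$, with $b>0$, for all connected targets of diameter $4r_b$. Theorem 2 achieves this with probability $1-\eta$ whenever $r_b\ge r_d+2R+\delta$. Theorem 4 does not cover hybrid controllers whose discrete decisions disconnect the set of paths.

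## VII. Conclusion and Further Remarks

A saturated proportional law with a random dither safely circumnavigates every stationary compact target with connected $r_d$-neighborhood. It does so almost surely, from every pose on the outer standoff curve, provided that $r_d-r_s>2R$. Because the turn rate does not depend on the range rate, the closed loop preserves volume, and the fold gives its invariant sets and circulation exactly. For example, take the values $V=0.6$ m/s, $r_d=1$ m and $r_s=0.4$ m from [1], with $R=0.25$ m and $\delta=0.1$ m. Formula (8) gives a mean lap time of $29.3$ s for a point and $48.0$ s for a square of side $1$ m.

Several limitations remain. The constants in Theorem 2 come from compactness and are not explicit, and the borderline case $r_d-r_s=2R$ is not settled. The proof of Theorem 1(a) tolerates any range error bounded by $\epsilon$, at the cost of widening the band by $\epsilon$ on each side. The progress results, however, assume exact continuous readings. All guarantees assume a stationary target and exact execution of (1). Wind and steering lag destroy the closed turning circles on which the fold relies, and extending the circulation formula to those cases is an open problem.
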